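# Plug-and-Play Distributed Control for Linear Multi-Channel Systems with Any Prescribed Positive Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design identical, anonymous control agents that stabilize a linear plant with finitely many channels while agents join and leave. An agent knows only the system matrix and its own channel. Transmissions are exact and delay-free, and clocks run at the same rate from arbitrary origins. Let τ > 0 be chosen in advance, and consider a period of length τ in which the team and its communication digraph are fixed, the digraph is strongly connected, and the active channels are jointly controllable and observable. Without disturbances, the state is zero from the end of the first such period on. If such periods recur with bounded gaps, the closed loop is exponentially input-to-state stable, even if connectivity and controllability are lost in between. For stabilizable and detectable teams the same holds, with finite-time convergence restricted to the unstable modes. Switching digraphs are covered when information crosses the network within τ/13. Conversely, there is a second-order plant on which every deterministic causal controller has worst-case overshoot at least 1/(2τ) under dwell time τ. Thus the dwell time can be made arbitrarily short, but it cannot be removed in general.

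## I. Introduction

A plant operated by a changing team of networked controllers should remain stable without being redesigned at each change. This paper takes up that problem in the form posed by Kim, Lee, and Shim [1]. With disturbances added, the plant is

$$
\dot x=Ax+\sum_{i\in\mathcal N(t)}B_iu_i+w,\qquad y_i=C_ix+v_i,\quad i\in\mathcal N(t), \tag{1}
$$

where $x\in\mathbb R^n$. The *team* $\mathcal N(t)\subset\{1,\dots,\bar N\}$ is the set of channels occupied by a control agent at time $t$. The agent on channel $i$ learns $A$, $B_i$, and $C_i$ when it joins. It then reads $y_i$, applies $u_i$, and exchanges messages with its neighbors. An *event* is the arrival, departure, or replacement of an agent. Each bounded time interval contains finitely many events.

We require the three features of [1], and add a fourth.

- **(F1)** Distributed operation: there is no central unit.
- **(F2)** Decentralized design: each agent builds its controller from local data.
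- **(F3)** Plug-and-play: an event calls for no outside intervention on the other agents.
- **(F4)** Anonymity: there are no identifiers and no distinguished agent, and neither $|\mathcal N(t)|$ nor $\bar N$ is known.

### A. Literature survey and the proposed contribution

Without communication, time-invariant stabilization is obstructed by unstable fixed modes [2]. Communication over a strongly connected digraph removes the obstruction and allows any decay rate, with centrally designed controllers [3], [4]. Duan et al. [5] give a distributed design on a fixed digraph, in which every agent estimates the matrices and outputs of all channels. Fioravanti et al. [6] combine finite-time agreement with a distributed initialization of the gains for discrete-time plants. Zhao et al. [7] avoid the disclosure of inputs and gains on a fixed undirected graph. These works consider a fixed team. So does [8], which estimates the state of an input-free plant in finite time over time-varying graphs.

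For a changing team, the strongest guarantees we know are those of [1]. They require an undirected connected graph and joint controllability and observability at all times. They also require a permanent *informer* agent, through which the team counts itself. Theorem 4 of [1] gives asymptotic convergence after the last event. Theorem 5 of [1] gives exponential convergence if events are separated by a sufficiently long dwell time. That dwell time depends on the plant, the channels, and the initial controller states. Its agents must also be supplied with $\bar N$ and with bounds computed over all possible teams.

We strengthen both theorems.

1. One period of prescribed length τ with a fixed, jointly controllable and observable team and a fixed strongly connected digraph brings the undisturbed state exactly to zero (Theorem 1 and Lemma 4). No informer or global constant is used. A message consists of at most $2n^2+n+1$ real numbers.
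2. If such periods recur with bounded gaps, the closed loop is exponentially input-to-state stable (Theorem 2). This covers every dwell time τ > 0 chosen in advance (Corollary 1), and it survives small model errors (Corollary 2).
3. Both results extend to stabilizable and detectable teams, with finite-time convergence of the unstable modes. They also extend to switching digraphs that carry information across the team within τ/13.
4. On one plant satisfying the assumptions of [1], every deterministic causal controller has worst-case overshoot at least $1/(2\tau)$ (Theorem 3).

The price is a nonlinear hybrid agent that relies on exact, delay-free messages and equal clock rates. Its inputs may be large when τ is small.

Several ingredients are borrowed. Centralized high-gain feedback is known to tolerate short dwell times among controllable modes [9]. Our recurrence condition is a version of persistent dwell time [10]. Alternating estimation and control phases appear in [11], the exchange of candidate bases is an instance of constraints consensus [12], and adopting the larger clock goes back to [13]. The step that makes anonymity possible here is a two-stage actuation. It cancels the unknown number of agents acting in each direction, and it is globally Lipschitz in the measurements.

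### B. Notation and preliminaries

We set $u_i=0$ on idle channels and write $u=\mathrm{col}(u_i)$ and $d=\mathrm{col}(w,v_1,\dots,v_{\bar N})$. The disturbance $d$ is measurable and locally bounded. The Euclidean norm is $|\cdot|$, the pseudoinverse of $M$ is $M^\dagger$, and $\|f\|_J=\sup_{t\in J}|f(t)|$.

The agents share two preset parameters: a slot length $h>0$ and a number $\beta\in[0,\infty]$. The constants hidden in $O(\cdot)$ depend only on $h$, $\beta$, and the matrices in (1).

Let $\mathcal X_\beta$ be the spectral subspace of $A$ for the eigenvalues with real part less than $-\beta$. All agents compute from $A$ the same full-row-rank matrix $\Pi\in\mathbb R^{q\times n}$ with kernel $\mathcal X_\beta$. Then $\Pi A=\bar A\Pi$ for some $\bar A$. We take $\Pi=I$ if $\beta=\infty$, and we ignore the trivial case $q=0$. Define

$$
\mathcal O_i=\mathrm{im}\,[C_i^T,\dots,(A^T)^{n-1}C_i^T],\qquad 
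\mathcal R_i=\Pi\,\mathrm{im}\,[B_i,\dots,A^{n-1}B_i].
$$

A fixed routine selects a basis $E_i$ of $\mathcal O_i$ and a basis $F_i$ of $\mathcal R_i$, so these bases depend only on the channel.

A team $\mathcal N$ is *sufficient* if all its jointly uncontrollable or unobservable eigenvalues have real part less than $-\beta$. Equivalently,

$$
\sum_{i\in\mathcal N}\mathcal R_i=\mathbb R^q,\qquad \sum_{i\in\mathcal N}\mathcal O_i\supset\mathrm{im}\,\Pi^T. \tag{2}
$$

For $\beta=\infty$ this means controllable and observable. For $\beta=0$ it means stabilizable and detectable.

A *transmission* $j\to i$ delivers the current message of one active agent to another. Each bounded interval contains finitely many transmissions. At a given instant, events come first, scheduled actions second, and transmissions last. Simultaneous transmissions carry the messages held before any of them is processed, and they are processed in any order. Hence nothing is relayed in zero time.

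A *journey* from $j$ to $i$ is a chain of transmissions $j\to\cdots\to i$ at strictly increasing times. An interval with no event in its interior is *connected* if it contains a journey from each active agent to every other one.

## II. Synthesis of Control Agents

The agents work in *cycles* of six slots. For a cycle starting at $t_s$, put

$$
J_k=[t_s+kh,\,t_s+(k+1)h),\quad k=0,\dots,5,\qquad z(t)=e^{-A(t-t_s)}x(t),\qquad \zeta=\Pi z .
$$

Then

$$
\dot z=e^{-A(t-t_s)}\Big(\sum_jB_ju_j+w\Big), \tag{3}
$$

so $z$ is at rest when there is no input or disturbance. We begin with an assumption that the following subsections remove.

**Assumption 1 (tentative).**

- (T1) The team is fixed and sufficient, and all agents start their cycles together.
- (T2) All agents know $\zeta$ and a common basis $P\subset\bigcup_{i\in\mathcal N}F_i$ of $\mathbb R^q$.
- (T3) For each $r\in P$, they know the number $m_r\ge1$ of agents with $r\in F_i$.

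### A. Local Measurement and Local Actuation

Define the Gramians

$$
M_{i,k}=\int_{kh}^{(k+1)h}e^{A^Ts}C_i^TC_ie^{As}\,ds,\qquad 
G_{i,k}=\int_{kh}^{(k+1)h}e^{-\bar As}\Pi B_iB_i^T\Pi^Te^{-\bar A^Ts}\,ds .
$$

By analyticity of the matrix exponential, their images are $\mathcal O_i$ and $\mathcal R_i$. To *measure* in slot $k$ means to compute

$$
\eta_i(c)=c^TM_{i,k}^\dagger\int_{kh}^{(k+1)h}e^{A^Ts}C_i^Ty_i(t_s+s)\,ds,\qquad c\in E_i. \tag{4}
$$

To *push* by $p\in\mathcal R_i$ in slot $k$ means to apply

$$
u_i(t_s+s)=B_i^T\Pi^Te^{-\bar A^Ts}G_{i,k}^\dagger\,p,\qquad kh\le s<(k+1)h. \tag{5}
$$

**Lemma 1.** *Let $t'$ be the right endpoint of $J_k$.*

*(a) The measurement satisfies $\eta_i(c)=c^Tz(t')+O(\|u\|_{J_k}+\|d\|_{J_k})$.*

*(b) The input (5) is $O(|p|)$, and it contributes exactly $p$ to the increment of $\zeta$ over $J_k$.*

*Proof.* By (3), on $J_k$ we have $y_i(t_s+s)=C_ie^{As}z(t')+O(\|u\|_{J_k}+\|d\|_{J_k})$. Substituting this into (4) and using $c^TM_{i,k}^\dagger M_{i,k}=c^T$ gives (a). By (3), the contribution of (5) to $\zeta$ is $G_{i,k}G_{i,k}^\dagger p=p$, which gives (b). ∎

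Suppose that Assumption 1 holds and $d=0$, and write $\zeta=\sum_{r\in P}\alpha_rr$. If every agent pushes by $-\sum_{r\in P\cap F_i}(\alpha_r/m_r)r$, then $\zeta$ is zero at the end of the slot.

### B. Removing Assumption (T3): Cancellation of Unknown Multiplicities

Communication alone cannot reveal $m_r$. In a ring of agents with equal channels and equal states, the messages do not depend on the size of the ring. This is the symmetry argument of [14]. The plant, however, responds to the sum of the inputs.

Let the agents first push as if $m_r=1$. A coordinate $a$ of $\zeta$ then becomes $b=(1-m_r)a$. Having measured both $a$ and $b$, each of the $m_r$ agents pushes again, by the amount

$$
g(a,b)=\begin{cases}\dfrac{ab}{b-a},&ab<0,\\[2mm]0,&ab\ge0.\end{cases} \tag{6}
$$

**Lemma 2.** *For all real $a$ and $m\ge1$,*

$$
(1-m)a+m\,g\big(a,(1-m)a\big)=0. \tag{7}
$$

*Moreover, $|g(a,b)|\le\min\{|a|,|b|\}$ and $|g(a,b)-g(a',b')|\le|a-a'|+|b-b'|$.*

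*Proof.* If $a=0$ or $m=1$, both terms in (7) vanish. Otherwise $g(a,(1-m)a)=(m-1)a/m$, which proves (7).

For $ab<0$ we have $|g|=|a||b|/(|a|+|b|)\le\min\{|a|,|b|\}$. Thus $g$ is continuous across the axes. On the two quadrants where $ab<0$, its partial derivatives are $b^2/(b-a)^2$ and $-a^2/(b-a)^2$, both at most one in modulus. On the other two quadrants $g$ vanishes. The Lipschitz bound follows. ∎

Estimating $m_r$ from the ratio $b/a$ is ill-conditioned for small $a$. Lemma 2 shows that the resulting correction is not.

### C. Removing Assumption (T2): Distributed Selection of a Basis

Order vectors lexicographically by $\prec$. For a finite set $U$ of nonzero vectors, let $\mathrm{bas}(U)$ consist of those $e\in U$ that are not in the span of the smaller elements of $U$. Induction along the order gives, for every vector $e$,

$$
\mathrm{span}\{e'\in\mathrm{bas}(U):e'\preceq e\}=\mathrm{span}\{e'\in U:e'\preceq e\}. \tag{8}
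$$

In particular, $\mathrm{bas}(U)$ is a basis of $\mathrm{span}\,U$. An agent holding a linearly independent list $L$ *merges* a received list $L'$ by setting $L\leftarrow\mathrm{bas}(L\cup L')$.

**Lemma 3.** *Let all lists be linearly independent subsets of a finite set $U$, updated only by merging.*

*(a) A list changes at most $|U|$ times. Merging a list that was already merged earlier has no effect.*

*(b) Suppose that $U$ is the union of the initial lists and that the agents merge at every transmission of a connected interval. Then all lists equal $\mathrm{bas}(U)$ at the end of that interval.*

*Proof.* Say that $L$ *covers* $e$ if $e\in\mathrm{span}\{e'\in L:e'\preceq e\}$. By (8), a merged list covers every vector covered by either of the two lists.

If $L$ covers all of $L'$, no element of $L'\setminus L$ belongs to $\mathrm{bas}(L\cup L')$. This basis is then contained in $L$ and spans it, so it equals $L$. Hence every change increases the number of covered elements of $U$, and a repeated merge changes nothing. This proves (a).

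A subset of $U$ covers an element $e\in\mathrm{bas}(U)$ only if it contains $e$. Some initial list contains $e$, and covering is passed along journeys. Therefore every final list contains $\mathrm{bas}(U)$, and by independence it equals $\mathrm{bas}(U)$. ∎

Agent $i$ keeps two lists. The list $P_i$ starts from $F_i$. The list $S_i$ starts from $E_i$, and each of its vectors $c$ carries the value $\eta_i(c)$. In a merge, a newly accepted vector brings the sender's value, and a retained vector keeps its old value.

Let $\Gamma_i$ be the matrix whose rows are the vectors of $S_i$, and let $\omega_i$ be the column of their values. The agent's *rank test* is that $P_i$ spans $\mathbb R^q$ and $\mathrm{im}\,\Gamma_i^T\supset\mathrm{im}\,\Pi^T$. When the test is passed, $\Pi\Gamma_i^\dagger\Gamma_i=\Pi$, and the agent forms the estimate

$$
\hat\zeta_i=\Pi\,\Gamma_i^\dagger\,\omega_i. \tag{9}
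$$

### D. Removing Assumption (T1): The Proposed Control Agent

It remains to align the cycles and to allow events. Each agent carries a clock $\theta_i\in\mathbb R$ and is either awake or asleep. A sleeping agent applies $u_i=0$ and has empty lists.

**Algorithm 1** (agent on channel $i$).

*On joining.* Compute $\Pi$, $E_i$, $F_i$, and the Gramians. Choose any $\theta_i$ and go to sleep.

*Clock.* Run $\dot\theta_i=1$. When $\theta_i$ is a multiple of $6h$, wake up, empty the lists, and start a cycle.

*Cycle.* While awake, act as follows, with $u_i=0$ except when pushing.

| Slot | At the start of the slot | During the slot |
|---|---|---|
| 0 | | Measure. |
| 1 | Initialize $S_i$ from slot 0, and set $P_i=F_i$. | Merge both lists. |
| 2 | Sleep if the rank test fails. Otherwise write (9) as $\sum_{r\in P_i}a_{i,r}r$. | Push by $-\sum_{r\in P_i\cap F_i}a_{i,r}r$. |
| 3 | | Measure. |
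| 4 | Reinitialize $S_i$ from slot 3. | Merge $S_i$ only. |
| 5 | Sleep if the rank test fails. Otherwise write (9) as $\sum_{r\in P_i}b_{i,r}r$. | Push by $\sum_{r\in P_i\cap F_i}g(a_{i,r},b_{i,r})r$. |

*Message.* $(\theta_i,S_i,P_i)$.

*On receiving from $j$.* If $\theta_j>\theta_i$, set $\theta_i\leftarrow\theta_j$ and go to sleep. If $\theta_j=\theta_i$ and the agent is awake, merge as the table prescribes. Otherwise do nothing.

The algorithm has features (F1)–(F4). The rank tests and the selection of vectors involve no measured quantity. Closed-loop solutions exist and are locally bounded, because each push is determined by outputs recorded at least $h$ earlier.

Call an interval $I=[t_c,t_c+13h)$ *calm* if

- (C1) no event occurs in its interior;
- (C2) its team is sufficient;
- (C3) every subinterval $[t,t+h)\subset I$ is connected.

**Theorem 1.** *Let the agents run Algorithm 1, let $d=0$, and suppose that $[t_c,t_c+13h)$ is calm. Then, whatever events and transmissions occur before or after this interval,*

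$$
\Pi x(t)=0\quad\text{and}\quad u(t)=0\qquad\text{for all } t\ge t_c+13h .
$$

*In particular, $x(t)=0$ from that time on if $\beta=\infty$. If $\beta<\infty$, then $x$ decays exponentially at a rate greater than $\beta$.*

The proof uses three claims. We prove them with disturbances, for use in Section IV.

**Claim 1.** *For $k\in\{0,3\}$, every estimate formed at the start of slot $k+2$, in any cycle of any agent, satisfies*

$$
\hat\zeta_i=\zeta\big(t_s+(k+1)h\big)+O(\|u\|_{J_k}+\|d\|_{J_k}).
$$

*Proof.* The clock of an awake agent has not jumped since its cycle began. Hence awake agents with equal clocks have the same $t_s$. Values pass only between such agents and are never modified. Every value in $S_i$ was therefore produced by (4) during $J_k$.

Now apply Lemma 1(a) and $\Pi\Gamma_i^\dagger\Gamma_i=\Pi$. The rows of $\Gamma_i$ come from the finite set $\bigcup_{j\le\bar N}E_j$, so $\Gamma_i^\dagger$ takes finitely many values and the constant is uniform. ∎

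Likewise, $P_i$ takes finitely many values, so passing to coordinates in $P_i$ is uniformly bounded.

Call $t_*$ a *restart time* if every agent that is awake at a time $t\ge t_*$ began its current cycle at or after $t_*$. Time $0$, at which the initial agents join, is a restart time.

**Claim 2.** *A calm interval $I$ contains a restart time $t_e$ with $|\Pi x(t_e)|=O(\|d\|_I)$.*

*Proof.* By (C1), the largest offset $\theta_i-t$ in the team is constant on $I$. By (C3), all agents acquire it during $[t_c,t_c+h)$, and no clock jumps afterwards in $I$. The common clock reaches a multiple of $6h$ at some $t_s\in[t_c+h,t_c+7h)$. All agents start a cycle at $t_s$, and another at $t_e=t_s+6h\in I$. Thus $t_e$ is a restart time.

Consider the cycle starting at $t_s$. Slots 1 and 4 are connected. By Lemma 3(b) and (2), all agents obtain the same basis $P=\mathrm{bas}(\bigcup_{i\in\mathcal N}F_i)$ and pass both rank tests. Each $r\in P$ is used in both pushes by the same $m_r$ agents, where $1\le m_r\le\bar N$. Also, $u=0$ in slots 0, 1, 3, and 4.

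Put $D=\|d\|_I$ and $\zeta(t_s)=\sum_{r\in P}\alpha_rr$. Claim 1 and (3) give $a_{i,r}=\alpha_r+O(D)$. By Lemma 1(b),

$$
\zeta(t_s+3h)=\sum_{r\in P}(1-m_r)\alpha_r\,r+O(D).
$$

Claim 1 then gives $b_{i,r}=(1-m_r)\alpha_r+O(D)$. Since $g$ is globally Lipschitz,

$$
g(a_{i,r},b_{i,r})=g\big(\alpha_r,(1-m_r)\alpha_r\big)+O(D),
$$

with a constant independent of $\alpha_r$. Lemma 1(b) and (7) yield $\zeta(t_e)=O(D)$. Finally, $\Pi x(t_e)=e^{6h\bar A}\zeta(t_e)$. ∎

**Claim 3.** *There is $\kappa\ge1$, depending only on $h$, $\beta$, and the matrices in (1), such that for every restart time $t_*$ and every $t\ge t_*$,*

$$
|\Pi x(t)|+|u(t)|\le\kappa^{\,1+(t-t_*)/h}\big(|\Pi x(t_*)|+\|d\|_{[t_*,t]}\big). \tag{10}
$$

*Proof.* If $u_i(t)\ne0$, then agent $i$ is in slot 2 or 5 of a cycle begun at or after $t_*$. By Lemma 1(b) and $|g(a,b)|\le|b|$, we have $|u_i(t)|=O(|\hat\zeta_i|)$ for its latest estimate. That estimate comes from a measurement slot contained in $[t_*,t-h]$.

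Let $\mu(t)=\sup_{s\in[t_*,t]}(|\Pi x(s)|+|u(s)|)$. It follows that $u=0$ on $[t_*,t_*+h]$, and Claim 1 gives

$$
\|u\|_{[t_*,t]}=O\big(\mu(t-h)+\|d\|_{[t_*,t]}\big),\qquad t>t_*+h .
$$

Apply variation of constants, over intervals of length at most $h$, to

$$
\tfrac{d}{dt}\Pi x=\bar A\,\Pi x+\Pi\Big(\sum_jB_ju_j+w\Big).
$$

For some $\kappa_0\ge1$ we obtain

$$
\mu(t)\le\begin{cases}\kappa_0\big(|\Pi x(t_*)|+\|d\|_{[t_*,t]}\big),&t\le t_*+h,\\ \kappa_0\big(\mu(t-h)+\|d\|_{[t_*,t]}\big),&t>t_*+h.\end{cases}
$$

Iteration gives (10) with $\kappa=2\kappa_0$. ∎

*Proof of Theorem 1.* Claim 2 gives a restart time $t_e<t_c+13h$ with $\Pi x(t_e)=0$. By Claim 3, $\Pi x$ and $u$ vanish from $t_e$ on. The state then evolves freely in $\mathcal X_\beta$. ∎

**Remark 1.** Claim 2 does not use the contents of the agents' memories before $t_c$. Theorem 1 therefore remains true if those contents were corrupted before $t_c$.

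### E. Scheduling of Transmissions

We give two ways to meet (C3).

*Periodic transmission.* Let all agents transmit to their current out-neighbors at the multiples of $\varepsilon$. Suppose that the union of the digraphs over any $\ell$ consecutive such instants is strongly connected. The set reached from a given agent then gains a member in each block of $\ell$ instants, until it is the whole team. For a team of size $N$, condition (C3) holds if $h\ge(N-1)\ell\varepsilon$. Choosing $\varepsilon$ or $h$ in this way requires a bound on $N\ell$.

*Relay rule.* If the digraph is constant during the calm interval, no such bound is needed. Call the clock values

$$
\frac h2\Big(l+1-\frac1k\Big),\qquad l\in\mathbb Z,\quad k=1,2,\dots,
$$

*rounds*. An agent broadcasts to its out-neighbors at every round with $k=1$. At any other round, it broadcasts only if a transmission has changed its state since its last broadcast.

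**Lemma 4.** *Let the digraph be piecewise constant and let the agents use the relay rule. Then each bounded interval contains finitely many transmissions. Moreover, transmissions that change no state can be inserted so that (C3) holds on every interval satisfying (C1) on which the digraph is constant and strongly connected.*

The proof is in the Appendix. Inserting such transmissions does not alter the trajectory. Under the relay rule, (C3) may therefore be replaced throughout by the requirement that the digraph be constant and strongly connected on $I$. Larger networks use more closely spaced rounds, just as they use larger coupling gains in [1].

In particular, take $\beta=\infty$ and $h=\tau/13$. In the situation of [1, Theorem 4], the state is zero τ seconds after the last change, and the informer is not needed.

## III. An Illustrative Example

Consider a planar load as in [1], with unit mass and state $x=\mathrm{col}(p_X,p_Y,\dot p_X,\dot p_Y)$. Every robot measures the position. Robots 1 and 2 apply forces along the $X$ axis, and robot 3 along the $Y$ axis.

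With $\beta=\infty$ and standard basis vectors $e_j$, we may take $F_1=F_2=\{e_1,e_3\}$ and $F_3=\{e_2,e_4\}$. The common basis is $\{e_1,\dots,e_4\}$, with unknown multiplicities $(2,1,2,1)$.

Let $d=0$ and $\zeta=(4,2,-2,6)$ at the start of a cycle in a calm interval. The first push gives $\zeta=(-4,0,2,0)$. Since $g(4,-4)=2$ and $g(-2,2)=-1$, robots 1 and 2 each push by $(2,0,-1,0)$ in slot 5. The load ends the cycle at rest at the origin.

If robot 2 instead leaves just before slot 5, the cycle ends at $\zeta=(-2,0,1,0)$. Provided the other two robots remain connected, the next cycle removes this remainder without their being told of the departure.

## IV. Dwell-time Analysis

### A. Stability under recurring calm intervals

When disturbances are present, one calm interval is no longer enough.

**Assumption 2.** There is $T>0$ such that every interval $[t,t+T)$ with $t\ge0$ contains a calm interval.

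Outside the calm intervals, events may be arbitrarily close together. The network may also be disconnected, and the team insufficient or empty.

**Theorem 2.** *Let the agents run Algorithm 1 and let Assumption 2 hold.*

*(i) There is $K$ such that*

$$
|\Pi x(t)|+|u(t)|\le\begin{cases}K\big(|\Pi x(0)|+\|d\|_{[0,t]}\big),&t<T,\\ K\|d\|_{[t-T,t]},&t\ge T.\end{cases} \tag{11}
$$

*(ii) Let $\lambda>0$ be such that $A+\lambda I$ is Hurwitz on $\mathcal X_\beta$. Every $\lambda>0$ qualifies if $\beta=\infty$, and some $\lambda>\beta$ qualifies otherwise. There is $K_\lambda$ such that*

$$
|x(t)|+|u(t)|\le K_\lambda\Big(e^{-\lambda t}|x(0)|+\sup_{0\le s\le t}e^{-\lambda(t-s)}|d(s)|\Big). \tag{12}
$$

*The constants depend only on $h$, $\beta$, $T$, the matrices in (1), and, in (ii), $\lambda$. They do not depend on the events, the transmissions, or the initial clocks.*

**Corollary 1.** *Fix τ > 0, take $h=\tau/13$, and use the relay rule. Suppose that at all times the team is sufficient and the digraph is strongly connected. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times of the events and digraph changes.*

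*If $t_{k+1}-t_k\ge\tau$ for all $k$, then (11) and (12) hold with $T=2\tau$. If in addition $d=0$, then $\Pi x(t)=0$ for $t\ge\tau$. The bounds (11) and (12) also hold, for a suitable $T$, under any average dwell time $\tau_a>\tau$.*

For $\beta=\infty$, this replaces the sufficiently long dwell time of [1, Theorem 5] by an arbitrary prescribed one.

**Corollary 2.** *Under the assumptions of Theorem 2(ii), there is $\delta>0$ with the following property. If the true $A$, $B_i$, $C_i$ differ from those used by the agents by measurable time-varying matrices of norm at most $\delta$, then (12) holds with $2K_\lambda$ in place of $K_\lambda$.*

### B. Proofs of Theorem 2 and its corollaries

*Proof of Theorem 2.* For $t<T$, apply Claim 3 with $t_*=0$. For $t\ge T$, Assumption 2 and Claim 2 give a restart time $t_e\in[t-T,t)$ with $|\Pi x(t_e)|=O(\|d\|_{[t-T,t]})$. Apply Claim 3 with $t_*=t_e$. In both cases the exponent in (10) is at most $1+T/h$, which proves (11).

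For (ii), define the nondecreasing function

$$
\rho(t)=|x(0)|+\sup_{0\le s\le t}e^{\lambda s}|d(s)|.
$$

By (11), $|\Pi x(t)|+|u(t)|\le K_1e^{-\lambda t}\rho(t)$ for some $K_1$.

Let $Q$ be the spectral projector onto $\mathcal X_\beta$. There is $\lambda'>\lambda$ such that $e^{\lambda't}e^{At}Q$ is bounded for $t\ge0$. Variation of constants gives

$$
|Qx(t)|\le K_2e^{-\lambda't}|x(0)|+K_2\,\rho(t)\int_0^te^{-\lambda'(t-s)}e^{-\lambda s}\,ds\le K_3e^{-\lambda t}\rho(t).
$$

The linear map $x\mapsto(\Pi x,Qx)$ is injective, so (12) follows. ∎

*Proof of Corollary 1.* By Lemma 4, every interval of length τ with no $t_k$ in its interior may be treated as calm. Under dwell time τ, the interval $[0,\tau)$ is of this kind, and every interval of length $2\tau$ contains one.

Under average dwell time $\tau_a$, an interval of length $T$ contains at most $N_0+T/\tau_a$ changes, for a fixed $N_0$. It therefore has a change-free part of length at least $T/(N_0+1+T/\tau_a)$, which exceeds τ for large $T$. Theorems 1 and 2 now apply. ∎

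*Proof of Corollary 2.* Absorb the model errors into a new disturbance $d'$. Then $|d'|\le|d|+K_4\delta(|x|+|u|)$ for a constant $K_4$. The quantity $W(t)=\sup_{s\le t}e^{\lambda s}(|x(s)|+|u(s)|)$ is finite, and (12) applied with $d'$ gives

$$
W(t)\le K_\lambda\rho(t)+K_\lambda K_4\delta\,W(t).
$$

Take $\delta=1/(2K_\lambda K_4)$. ∎

### C. The dwell time cannot be removed

Under dwell time $\tau\le1$, the constant $K$ in Corollary 1 is bounded by a polynomial in $1/\tau$. Indeed, the nonzero eigenvalues of the Gramians are at least a constant times $h^{2n-1}$ [15]. The constants in the claims are polynomial in the norms of their pseudoinverses, and $T/h=26$.

Some growth as $\tau\to0$ is unavoidable, even for a centralized controller. An obstruction under arbitrary switching is known for finite data rates and an unobserved mode [16]. The one below holds with full information.

**Theorem 3.** *Consider (1) with $d=0$, $x(0)=\mathrm{col}(1,0)$, and*

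$$
A=\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad B_3=0,\quad C_1=C_2=C_3=I .
$$

*Let the team switch between $\{1,3\}$ and $\{2,3\}$, both of which are controllable and observable. Fix τ > 0. Take any deterministic causal controller that produces a locally integrable input for each switching signal with dwell time τ. It may know τ, the state, and the current team. Then*

$$
\sup|x(t)|\ge\frac1{2\tau},
$$

*where the supremum is over $t\ge0$ and over these signals. Consequently, no such controller keeps $x$ bounded uniformly over all piecewise constant switching signals.*

*Proof.* Let $M$ be the supremum and suppose that $2M\tau<1$. We construct switching times $t_k$ so that the active team cannot drive the larger coordinate directly.

Suppose that $V_k=|x_j(t_k)|\ge1$ for some $j\in\{1,2\}$. This holds for $t_0=0$, with $j=1$ and $V_0=1$. From $t_k$ on, use the team that lacks channel $j$, with no further switch for the moment. Then

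$$
\dot x_j=3x_j+x_{3-j}.
$$

By symmetry of the following estimates under a change of sign, assume $x_j(t_k)>0$. Since $|x_{3-j}|\le M$,

$$
x_j(t_k+\tau)\ge e^{3\tau}(V_k-M\tau)\ge V_k-M\tau>0 .
$$

After this time, $\dot x_j>x_j$ for as long as $|x_{3-j}|<2x_j$. Since $x_j\le M$, there is a first time $t_{k+1}\ge t_k+\tau$ at which $|x_{3-j}|\ge2x_j$, and $x_j$ does not decrease between $t_k+\tau$ and $t_{k+1}$.

Switch teams at $t_{k+1}$. By causality, this does not alter the trajectory up to $t_{k+1}$. The coordinate that is now not directly driven has modulus

$$
V_{k+1}=|x_{3-j}(t_{k+1})|\ge2(V_k-M\tau)\ge1,
$$

so the construction continues. By induction,

$$
V_k\ge2M\tau+2^k(1-2M\tau).
$$

This exceeds $M$ after finitely many switches, a contradiction. The last assertion follows by letting $\tau\to0$. ∎

**Remark 2.** For a given pattern of transmissions, the length $13h$ is optimal up to a constant factor. Take $\dot x=x+u_N$ and $y_1=x$, with all other $B_i$ and $C_i$ zero. Let $N\ge3$ agents transmit around the ring $1\to2\to\cdots\to N\to1$ at the multiples of $\varepsilon$. Event-free intervals of length $h=(N-1)\varepsilon$ are then connected.

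Now replace the whole team every $(N-2)\varepsilon$ seconds by agents whose initial memory is independent of $x(0)$. No journey leads from channel 1 to channel $N$ within the lifetime of a team. For any deterministic agents, $u_N$ is therefore independent of $x(0)$, and at most one initial state gives a bounded solution. Since $N$ is arbitrary, the factor 13 cannot be replaced by any factor less than one.

## V. Conclusion

Identical anonymous agents can stabilize a multi-channel plant under any prescribed positive dwell time, using local model data and messages whose number of entries does not grow with the team. The team and its network need to be adequate only during recurring short intervals. Theorem 3 shows that a uniform guarantee without a dwell time is impossible in general.

The constants are not optimized. In particular, the lexicographic basis may be poorly conditioned, and the margin in Corollary 2 may be small. Transmission delays, errors in the messages, and unequal clock rates are not treated here.

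## Appendix

### Proof of Lemma 4

Fix a bounded time interval. Only finitely many agents join up to its end, so only finitely many clock offsets occur. Each adoption of a clock strictly increases the offset of the adopting agent. There are thus finitely many adoptions, list initializations, and rounds with $k=1$.

By Lemma 3(a), a list changes at most $n\bar N$ times between two initializations. Every broadcast at a round with $k>1$ is triggered by an adoption or a list change. Hence there are finitely many transmissions.

Now let $J=[t,t+h)$ have no event in its interior, and let the digraph be constant and strongly connected on $J$. The largest clock in the team runs without jumps on $J$. So $J$ contains an interval $J'$ of length $h/2$, closed on the left and open on the right, that starts at a multiple of $h/2$ on this clock.

Agents holding this clock at the start of $J'$ broadcast then. An agent that adopts this clock during $J'$, or whose lists change while it holds this clock, broadcasts at the next round. That round still lies in $J'$. By strong connectivity, all agents acquire this clock in $J'$, and each broadcasts the lists that it holds at the end of $J'$. This clock schedules no action of Algorithm 1 in the interior of $J'$.

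After the last transmission in $J'$, consider a further transmission along an edge $j\to i$. The two clocks are equal. If $i$ is asleep or is not in slot 1 or 4, nothing changes. Otherwise, $i$ has been awake with this clock throughout $J'$ and has already merged the same lists of $j$. By Lemma 3(a), again nothing changes.

We may therefore insert finitely many such transmissions, at distinct times near the end of $J'$, to form a journey between every ordered pair of agents. This makes $J$ connected. Distinct intervals $J'$ are disjoint and have length $h/2$, so each bounded interval receives only finitely many inserted transmissions. ∎

## References

[1] T. Kim, D. Lee, and H. Shim, "Decentralized design and plug-and-play distributed control for linear multi-channel systems," arXiv:2011.09735. Theorem numbers refer to the revised version containing the dwell-time analysis.

[2] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

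[3] L. Wang, D. Fullmer, F. Liu, and A. S. Morse, "Distributed control of linear multi-channel systems," arXiv:1909.11823.

[4] F. Liu, L. Wang, D. Fullmer, and A. S. Morse, "Distributed feedback control of multichannel linear systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 7164–7178, 2023.

[5] P. Duan, Y. Lv, G. Wen, and M. Ogorzałek, "A framework on fully distributed state estimation and cooperative stabilization of LTI plants," arXiv:2309.12081.

[6] C. Fioravanti et al., "Distributed estimation and control for LTI systems under finite-time agreement," arXiv:2402.17466.

[7] R. Zhao, G. Yang, B. Chen, and T. Parisini, "Distributed output-feedback control for linear multichannel systems," arXiv:2611.18085.

[8] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006.

[9] D. Cheng, L. Guo, Y. Lin, and Y. Wang, "Stabilization of switched linear systems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

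[10] J. P. Hespanha, "Uniform stability of switched linear systems: Extensions of LaSalle's invariance principle," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[11] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[12] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," arXiv:0910.5816.

[13] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, 1978.

[14] D. Angluin, "Local and global properties in networks of processors," in *Proc. ACM Symp. Theory of Computing*, 1980.

[15] T. I. Seidman, "How violent are fast controls?" *Math. Control Signals Systems*, vol. 1, 1988.

[16] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715.
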